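# When Does the Augmented Lagrangian Method Converge Linearly for Constrained H-Weighted Nearest Correlation Matrix Problems?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [14], Qi and Sun proved that the augmented Lagrangian method converges linearly for the H-weighted nearest correlation matrix problem, and suggested that their analysis survives additional constraints. We determine when the linear rate does survive, for positive weights, strictly feasible constraints and exactly solved subproblems. For an arbitrary system of linear equations, the rate is linear for every target matrix if and only if the degeneracy space at each feasible point consists of all traceless matrices on some subspace, for some inner product. Otherwise there are a target and a starting point for which the multiplier error is at least of order $(c_0+\dots+c_{k-1})^{-1/2}$, for any penalty parameters $c_k$ above a given positive bound.

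We then give two explicit classifications. Equations that prescribe the diagonal keep the linear rate for all strictly feasible right-hand sides exactly when they come from a tree of linear spaces with at most one exceptional node, a quadric or a cubic scroll. A pattern of fixed and bounded correlations keeps it for all strictly feasible data exactly when every cycle of length at least four has a fixed chord.

**AMS subject classifications.** 90C22, 90C25, 90C31, 14P05

## 1 Introduction

In [14], Qi and Sun solved Higham's H-weighted nearest correlation matrix problem [9] by the augmented Lagrangian method. Applications usually impose more than a unit diagonal, and lead to the problem

$$
\begin{array}{ll}
\min & \frac12\|H\circ(X-G)\|^2\\
\text{s.t.} & \mathcal A(X)-b\in\{0\}^{m_1}\times\mathbb R^{m_2}_+,\\
& X\in\mathcal S^n_+ .
\end{array}\tag{1}
$$

Here $\mathcal S^n_+$ is the positive semidefinite cone in the space $\mathcal S^n$ of symmetric matrices, $\mathcal A$ is linear, and all entries of $H\in\mathcal S^n$ are positive. We call the constraint system *strictly feasible* if a positive definite matrix satisfies it. In that case (1) has a unique solution $\overline X$ and a nonempty set $\mathcal M$ of Lagrangian multipliers $w=(y,Z)$.

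Let $w^k$ be the multipliers generated by the method, with exactly solved subproblems and penalty parameters $c_k>0$. We call a strictly feasible system **fast** if, for all $H$, $G$ and $w^0$, there is $\zeta>0$ such that

$$
\operatorname{dist}(w^{k+1},\mathcal M)\le\frac{\zeta}{\sqrt{\zeta^2+c_k^2}}\operatorname{dist}(w^k,\mathcal M),\qquad k\ge0,\tag{2}
$$

for every penalty sequence. We call it **slow** if, for all $H$ and $c_{\min}>0$, there are $G$, $w^0$ and $\gamma>0$ such that

$$
\operatorname{dist}(w^k,\mathcal M)\ge\gamma\,(1+c_0+\dots+c_{k-1})^{-1/2},\qquad k\ge0,\tag{3}
$$

for every penalty sequence with $c_k\ge c_{\min}$. No system is both fast and slow. Under (3), accuracy $\epsilon$ requires penalties whose sum is at least of order $\epsilon^{-2}$.

The rate in (2) is the one obtained in [14] from Rockafellar's theory [15]. The proof there rests on the constraint nondegeneracy of every correlation matrix. The last section of [14] states, without details, that the analysis remains valid when entries are fixed or bounded. Such constraints can destroy nondegeneracy. This raises the question of which systems are fast, and of what happens for the others. We give three answers.

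* **Arbitrary equations** (Theorem 3.3). Every strictly feasible system of equations is either fast or slow. It is fast exactly when its degeneracy spaces are all *round* in the sense of Definition 2.2.
* **Equations that prescribe the diagonal** (Theorem 4.2). We list the operators $\mathcal A$ that are fast for every strictly feasible $b$, where the prescribed diagonal also varies with $b$. Besides trees of linear spaces there are just two families, associated with quadrics and cubic scrolls.
* **Fixed and bounded correlations** (Theorem 5.1). A pattern is fast for all strictly feasible data exactly when each of its cycles of length at least four has a fixed chord. In particular, the rate in [14] can already fail for four lower bounds on a $4\times4$ correlation matrix.

Earlier work gives sufficient conditions for a linear rate. Luque [11] extended Rockafellar's analysis to nonunique multipliers. Cui, Sun and Toh [6] obtained rates from dual quadratic growth, which holds under strict complementarity; see also [5, 16]. Our Proposition 3.1 follows this line of argument. It is known that such growth conditions can fail, and that tangency slows projection methods to polynomial rates [4]. The tangent directions that we use have the form that appears in Pataki's characterization of badly behaved semidefinite systems [12]. For fixed entries, Qi [13] related nondegeneracy to chordality. These results do not determine the fast systems, which can be degenerate and can have targets without strict complementarity. Our second classification also uses theorems of Blekherman, Sinn and Velasco [3] and of Eisenbud, Green, Hulek and Popescu [7].

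Section 2 studies the geometry of the constraints, and Section 3 derives the dichotomy from it. Sections 4 and 5 contain the two classifications. Section 6 concludes.

## 2 Mathematical Properties of the Constraints

For a subspace $U\subseteq\mathbb R^n$, let $\mathcal S(U)$ be the space of symmetric matrices with range in $U$, and let $\Pi_U$ be the orthogonal projector onto $U$. We write $Y|_U$ for the restriction of the quadratic form $Y$ to $U$, and put $a\odot x:=ax^T+xa^T$. The letter $C$ denotes constants that may change from line to line.

### 2.1 The Degeneracy Space

In this subsection all constraints are equations. Define

$$
\mathcal L:=\operatorname{range}\mathcal A^*,\qquad \mathcal L_R:=\mathcal L\cap\mathcal S(R).
$$

The *degeneracy space* at $X\succeq0$ is

$$
D(X):=\{Y\in\mathcal L\mid YX=0\}=\mathcal L_{\ker X}.
$$

Constraint nondegeneracy at $X$ means that $D(X)=\{0\}$; see [1].

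**Lemma 2.1** *Let $\overline X\succeq0$. The system $\mathcal A(X)=\mathcal A(\overline X)$ is strictly feasible if and only if $D(\overline X)$ contains no nonzero positive semidefinite matrix.*

**Proof.** By separation, $\overline X+\ker\mathcal A$ misses the positive definite cone if and only if some nonzero $Y\in\mathcal L\cap\mathcal S^n_+$ has $\langle Y,\overline X\rangle\le0$. The last inequality means $Y\overline X=0$. $\square$

**Definition 2.2** A subspace $D\subseteq\mathcal S^n$ is *round* if

$$
D=\{Y\in\mathcal S(U)\mid\langle B,Y\rangle=0\}
$$

for some subspace $U$ and some $B$ that is positive definite on $U$.

The zero space is round. The possible dimensions of round spaces are $0,2,5,9,\dots$. The next result shows that every other degeneracy space of a strictly feasible system is tangent to the semidefinite cone somewhere.

**Proposition 2.3** *Suppose that the subspace $D\subseteq\mathcal S(R)$ contains no nonzero positive semidefinite matrix and is not round. Then there are $\Delta\succeq0$, orthogonal to $D$ and with range $T\subseteq R$, and $Y\in D$ such that*

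$$
Y|_T=0,\qquad YT\ne\{0\}.\tag{4}
$$

**Proof.** Let $U$ be the sum of the ranges of the elements of $D$, and let $E$ be the orthogonal complement of $D$ in $\mathcal S(U)$. By separation, $E$ contains a matrix that is positive definite on $U$. Since $D$ is not round, $\dim E\ge2$. Put $E_+:=E\cap\mathcal S^n_+$.

Suppose that the conclusion fails. Taking orthogonal complements, we find that the range $T$ of every $\Delta\in E_+$ satisfies

$$
a\odot x\in E+\mathcal S(T)\qquad\text{for all }a\in T,\ x\in U.\tag{5}
$$

If $aa^T\in E$, then (5) gives $a\odot x\in E$ for all $x\in U$. Hence every element of $D$ annihilates $a$, and $a=0$ by the choice of $U$. So $E_+$ has no element of rank one.

Choose a face of $E_+$ of least dimension $m\ge2$. Let $U_1$ be the range of its relative interior points, and put $\rho:=\dim U_1$. The face spans $E_1:=E\cap\mathcal S(U_1)$, and all its proper nonzero faces are rays. These boundary rays form a sphere of dimension $m-2$, and their elements are singular on $U_1$.

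Two distinct boundary rays have no common nonzero null vector in $U_1$, since otherwise their sum would lie in a proper face. A semialgebraic choice of null vectors therefore injects the sphere into $\mathbb{RP}^{\rho-1}$. It follows that $m\le\rho+1$.

Let a boundary point $\Delta$ have rank $r\ge2$, and put $q:=\rho-r\ge1$. Partition matrices according to the range and the null space of $\Delta$ in $U_1$. By (5), every $r\times q$ matrix is the off-diagonal block of an element of $E_1$ with zero lower right block. Counting also $\Delta$ and a relative interior point, we get

$$
rq+2\le m\le r+q+1 .
$$

Hence $q=1$, $m=\rho+1$ and $\rho\ge3$.

The null space now defines a continuous injection of the sphere $S^{\rho-1}$ into $\mathbb{RP}^{\rho-1}$. By compactness and invariance of domain, it is a homeomorphism. This is impossible because only the first of these spaces is simply connected. $\square$

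### 2.2 Regular Polyhedra

We call a polyhedron $\mathcal Z\subseteq\mathcal S^n$ *regular* if, for each bounded subset $\mathcal Z_0$, there are a positive semidefinite $Z^*\in\mathcal Z$ and a constant $C$ with the following property. Whenever $Z\in\mathcal Z_0$, $\eta\ge0$ and $Z\succeq-\eta I$, some $Z'\in\mathcal Z$ satisfies

$$
\|Z'-Z\|\le C\eta,\qquad \operatorname{range}Z'\subseteq\operatorname{range}Z^*.\tag{6}
$$

**Proposition 2.4** *Let $\overline Z\succeq0$. The following polyhedra are regular:*

*(i) $\overline Z+D$, where $D$ is round;*

*(ii) $\{\overline Z+\sum_{j=1}^s t_jx_jx_j^T\mid t_j\in I_j\}$, where $x_j\in\mathbb R^n$ and the $I_j$ are closed intervals containing $0$.*

**Proof.** (i) Let $U$ and $B$ be as in Definition 2.2. Take a positive semidefinite $Z^*\in\overline Z+D$ of maximal rank, and put $T:=\ker Z^*$ and $T_1:=\Pi_UT$.

Suppose that $\{0\}\ne T_1\ne U$. For a suitable $\mu>0$, the matrix $Y=\Pi_{T_1}-\mu(\Pi_U-\Pi_{T_1})$ lies in $D$. It annihilates $T\cap U^\perp$ and is positive definite on a complement of this space in $T$. For small $t>0$, the matrix $Z^*+tY$ is then positive semidefinite and has larger rank than $Z^*$, a contradiction.

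Thus $T_1=\{0\}$ or $T_1=U$. In both cases, every $Y\in D$ with $Y|_T\succeq0$ belongs to $D_0:=\{Y\in D\mid YT=\{0\}\}$. By homogeneity and compactness,

$$
\operatorname{dist}(Y,D_0)\le C\eta\qquad\text{whenever }Y\in D,\ Y|_T\succeq-\eta I .
$$

We apply this to $Y=Z-Z^*$ and obtain $Z'\in Z^*+D_0$ satisfying (6).

(ii) By Hoffman's bound [10], the elements of $\mathcal Z_0$ have representations with $|t_j|\le\tau$ for a fixed $\tau$. Let $t_j^*\ge0$ be the largest point of $I_j\cap[-\tau,\tau]$, and let $Z^*\succeq\overline Z$ be the corresponding matrix. Then

$$
Z=Z^*-\sum_j(t_j^*-t_j)x_jx_j^T,\qquad t_j^*-t_j\ge0 .
$$

If $x_j\notin\operatorname{range}Z^*$, evaluate $Z\succeq-\eta I$ at a null vector of $Z^*$ that is not orthogonal to $x_j$. This gives $t_j^*-t_j\le C\eta$. Replacing each such $t_j$ by $t_j^*$ produces $Z'$. $\square$

## 3 The Augmented Lagrangian Method

### 3.1 Outline of the Method

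Assume that (1) is strictly feasible. Put $\mathcal Y:=\mathbb R^{m_1}\times\mathbb R_+^{m_2}$ and $\mathcal Q(X):=H\circ H\circ X$. Let $\Pi_{\mathcal Y}$ and $(\cdot)_+$ be the metric projections onto $\mathcal Y$ and $\mathcal S^n_+$.

One iteration starts from $w=(y,Z)\in\mathcal Y\times\mathcal S^n_+$ and $c>0$. It computes the unique minimizer $X^+$ of

$$
\tfrac12\|H\circ(X-G)\|^2+\tfrac1{2c}\big\|\Pi_{\mathcal Y}\big(y+c(b-\mathcal A(X))\big)\big\|^2+\tfrac1{2c}\|(Z-cX)_+\|^2
$$

and returns $w^+=(y^+,Z^+)$, where

$$
y^+:=\Pi_{\mathcal Y}\big(y+c(b-\mathcal A(X^+))\big),\qquad Z^+:=(Z-cX^+)_+ .
$$

The minimizer is characterized by

$$
\mathcal Q(X^+-G)=\mathcal A^*(y^+)+Z^+ .\tag{7}
$$

By Moreau's decomposition,

$$
v:=(w-w^+)/c=\big(\mathcal A(X^+)-b-s,\ X^+-S\big),
$$

where $s\in\{0\}^{m_1}\times\mathbb R_+^{m_2}$, $\langle s,y^+\rangle=0$, $S\succeq0$ and $SZ^+=0$.

Put $\bar s:=\mathcal A(\overline X)-b$. For every $\bar w=(\bar y,\overline Z)\in\mathcal M$, equation (7) and complementarity give

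$$
\begin{aligned}
\langle v,w^+-\bar w\rangle
&=\|H\circ(X^+-\overline X)\|^2+\langle\bar s,y^+\rangle+\langle s,\bar y\rangle+\langle\overline X,Z^+\rangle+\langle S,\overline Z\rangle\\
&\ge\|H\circ(X^+-\overline X)\|^2 .
\end{aligned}\tag{8}
$$

Consequently,

$$
\|w^+-\bar w\|^2+c^2\|v\|^2\le\|w-\bar w\|^2 .\tag{9}
$$

The iterates are therefore bounded. From now on, constants may depend on the instance and on this bound, but not on the iteration or the penalties.

Define $\varepsilon:=\|X^+-\overline X\|+\|v\|$, so that $\|S-\overline X\|+\|s-\bar s\|\le C\varepsilon$. The set $\mathcal M$ consists of the points with $Z\succeq0$ in the polyhedron

$$
\mathcal P:=\{(y,Z)\in\mathcal Y\times\mathcal S^n\mid \mathcal A^*(y)+Z=\mathcal Q(\overline X-G),\ \langle y,\bar s\rangle=0,\ Z\overline X=0\}.
$$

We have $\langle y^+,\bar s\rangle=\langle y^+,\bar s-s\rangle$ and $Z^+\overline X=Z^+(\overline X-S)$. Together with (7) and Hoffman's bound, this yields

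$$
\operatorname{dist}(w^+,\mathcal P)\le C\varepsilon .\tag{10}
$$

### 3.2 Linear Convergence

Let $\mathcal Z$ be the projection of $\mathcal P$ onto its matrix component.

**Proposition 3.1** *If $\mathcal Z$ is regular, then for every starting point there is $\zeta>0$ such that (2) holds for every penalty sequence.*

**Proof.** Let $(\tilde y,\widetilde Z)$ be the point of $\mathcal P$ nearest to $w^+$. It lies in a fixed bounded set, and $\widetilde Z\succeq-C\varepsilon I$ by (10). Take $Z'$ and $Z^*$ from (6), applied to $\widetilde Z$. For $\mu=C'\varepsilon$ with $C'$ large enough, the matrix

$$
Z'':=(Z'+\mu Z^*)/(1+\mu)\in\mathcal Z
$$

is positive semidefinite, and $\|Z''-\widetilde Z\|\le C\varepsilon$. Hoffman's bound provides $y''$ with $(y'',Z'')\in\mathcal P$ and $\|y''-\tilde y\|\le C\varepsilon$. Thus $d:=\operatorname{dist}(w^+,\mathcal M)\le C\varepsilon$.

By (8), $\|X^+-\overline X\|^2\le C\|v\|d$. Hence $d\le C(\sqrt{\|v\|d}+\|v\|)$, and so $d\le\zeta\|v\|$ for some constant $\zeta$. Inequality (9), with $\bar w$ nearest to $w$, now gives (2). $\square$

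### 3.3 Sublinear Convergence

In this subsection all constraints are equations.

**Proposition 3.2** *Let $\overline X$ be a feasible point of a strictly feasible system, and suppose that $D(\overline X)$ is not round. Then there is a subspace $J\subseteq\ker\overline X$ with the following property. Given $H$, $\bar y$, $\tau>0$ and $c_{\min}>0$, put*

$$
\overline Z:=\tau\Pi_J,\qquad G:=\overline X-\mathcal Q^{-1}\big(\mathcal A^*(\bar y)+\overline Z\big).\tag{11}
$$

*Then there are starting points arbitrarily close to $\bar w:=(\bar y,\overline Z)$, each with a constant $\gamma>0$, for which (3) holds whenever all $c_k\ge c_{\min}$.*

**Proof.** Put $R:=\ker\overline X$. By Lemma 2.1, Proposition 2.3 applies to $D(\overline X)$. Take $\Delta$ and $T$ from it, and let $J:=R\cap T^\perp$. By (11), $\overline X$ is the solution and $\bar w\in\mathcal M$.

*Step 1: the multipliers.* Define

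$$
\begin{aligned}
\mathcal D&:=\{(y,Y)\mid\mathcal A^*(y)+Y=0,\ Y\overline X=0\},\\
\mathcal D_1&:=\{(y,Y)\in\mathcal D\mid Y|_T=0\},\\
\mathcal D_0&:=\{(y,Y)\in\mathcal D\mid YT=\{0\}\}.
\end{aligned}
$$

Then $\mathcal P=\bar w+\mathcal D$, and $\mathcal D_0\subsetneq\mathcal D_1$ by (4). For $(y,Y)\in\mathcal D$ we have $\langle\Delta,Y\rangle=0$, and $\Delta$ is positive definite on $T$. Therefore

$$
Y|_T\succeq-\eta I\quad\Longrightarrow\quad\big\|Y|_T\big\|\le C\eta .\tag{12}
$$

If $\overline Z+Y\succeq0$, then (12) gives $Y|_T=0$, and semidefiniteness gives $YT=\{0\}$. So $\mathcal M\subseteq\bar w+\mathcal D_0$. The matrix components of $\mathcal D_0$ lie in $\mathcal S(J)$, so the two sets agree near $\bar w$.

Write

$$
w-\bar w=w_0+w_1+w_2,\qquad w_0\in\mathcal D_0,\quad w_1\in\mathcal D_1\cap\mathcal D_0^\perp,\quad w_2\in\mathcal D_1^\perp,
$$

and put $e:=\|w_1\|$, $h:=\|w_2\|$ and $r:=(e^2+h^2)^{1/2}$. The corresponding quantities for $w^+$ are $e_+,h_+,r_+$. We work in the ball $\|w-\bar w\|\le\delta$, which is invariant by (9). For small $\delta$ we have $r=\operatorname{dist}(w,\mathcal M)$ on this ball, and hence $r_+\le r$. Finally, write $v=v'+v''$ with $v'\in\mathcal D_1$ and $v''\in\mathcal D_1^\perp$.

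*Step 2: estimates for one iteration.* We claim that, for small $\delta$,

$$
h_+\le C\varepsilon,\qquad \|v'\|\le C\varepsilon r_+,\qquad \varepsilon\le C(e_+^2+\|v''\|).\tag{13}
$$

By (10), $w^+-\bar w$ is within $C\varepsilon$ of some $(y,Y)\in\mathcal D$. Since $Z^+\succeq0$ and $\overline Z|_T=0$, we have $Y|_T\succeq-C\varepsilon I$. By (12), $(y,Y)$ is within $C\varepsilon$ of $\mathcal D_1$. This is the first estimate.

For $(y,Y)\in\mathcal D_1$,

$$
\langle v,(y,Y)\rangle=-\langle X^+-\overline X,Y\rangle+\langle X^+-S,Y\rangle=-\langle S,Y\rangle .
$$

The matrix $Y$ lies in $\mathcal S(R)$ and has a zero $T\times T$ block. Hence $\|v'\|\le C\|\Pi_RS\Pi_J\|$. Let $\widehat Z\in\mathcal S(J)$ be the matrix component of the multiplier $\bar w+w_0^+$. For small $\delta$ we have $\widehat Z\succeq\frac\tau2\Pi_J$. Since $SZ^+=0$ and $\Pi_R\overline X=0$,

$$
\Pi_RS\widehat Z=\Pi_R(S-\overline X)(\widehat Z-Z^+).
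$$

The right-hand side has norm at most $C\varepsilon r_+$. This proves the second estimate.

Inequality (8) at the multiplier $\bar w+w_0^+$ reads

$$
\|H\circ(X^+-\overline X)\|^2\le\langle v',w_1^+\rangle+\langle v'',w_2^+\rangle .\tag{14}
$$

With the first two estimates, it gives

$$
\varepsilon^2\le C\big(\|v'\|e_++\|v''\|h_++\|v'\|^2+\|v''\|^2\big)\le C\varepsilon\big(r_+e_++\|v''\|+\varepsilon\delta^2\big).
$$

Since $r_+e_+\le e_+^2+C\varepsilon\delta$, the third estimate follows.

*Step 3: an invariant region.* We show that, for every sufficiently large $K$, there are $\delta>0$ and $K'$ such that $e>0$, $h\le Ke^2$ and $c\ge c_{\min}$ imply

$$
h_+\le Ke_+^2,\qquad e\le e_++K'c\,e_+^3 .\tag{15}
$$

In particular, $e_+>0$. We choose first a large constant $M\ge1$, then $K$, and then $\delta\le1/K$. Note that $|e-e_+|\le c\|v'\|$.

Suppose that $\|v''\|\le Me_+^2$. By (13), $\varepsilon\le C(M+1)e_+^2$, so $h_+\le Ke_+^2$ for large $K$. Then $r_+\le2e_+$ and $\|v'\|\le K'e_+^3$, which proves (15).

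Suppose instead that $\|v''\|>Me_+^2$. Then $\varepsilon\le C\|v''\|$, $h_+\le C\|v''\|$, and

$$
\|v'\|e_+\le C\|v''\|(e_+^2+h_+e_+)\le C(M^{-1}+\delta)\|v''\|^2\le\tfrac14c_{\min}\|v''\|^2
$$

for large $M$ and small $\delta$. By (14), $\langle v'',w_2^+\rangle\ge-\|v'\|e_+$. Therefore

$$
h^2=\|w_2^++cv''\|^2\ge h_+^2+\tfrac12c^2\|v''\|^2 .
$$

It follows that $c\|v''\|\le\sqrt2\,h$, and that $h_+\le\lambda h$ for some $\lambda\in(0,1)$ independent of $K$ and $c$. Hence

$$
|e-e_+|\le Cc\|v''\|r_+\le Chr\le CKe^3 .
$$

For small $\delta$ this gives $e_+\ge\sqrt\lambda\,e$. Thus $h_+\le\lambda Ke^2\le Ke_+^2$. The second inequality in (15) follows as well, because $c\ge c_{\min}$.

*Step 4: the starting point.* Take $(y,Y)\in\mathcal D_1\setminus\mathcal D_0$. Since $Y\in\mathcal S(R)$ and $Y|_T=0$, we have $\overline Z+tY\succeq-Ct^2I$ for small $t>0$. Put

$$
w^0:=\big(\bar y+ty,\ (\overline Z+tY)_+\big)=\bar w+t(y,Y)+O(t^2).
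$$

For a suitable $K$ and all small $t$, this point satisfies $e>0$ and $h\le Ke^2$. So (15) holds at every iteration. If $e_+<e$, then

$$
e_+^{-2}-e^{-2}\le2(e-e_+)e_+^{-3}\le2K'c ,
$$

and the outer inequality is trivial otherwise. Summing over the iterations and using $r\ge e$, we obtain (3). $\square$

We can now state the dichotomy.

**Theorem 3.3** *Let $\mathcal A(X)=b$ be any strictly feasible system of equations. If $D(X)$ is round at every feasible $X$, the system is fast. Otherwise it is slow.*

**Proof.** For equations, $\mathcal Z=\overline Z+D(\overline X)$ for any multiplier $(\bar y,\overline Z)$. The first assertion follows from Propositions 2.4(i) and 3.1, and the second from Proposition 3.2. $\square$

We add two remarks.

(i) The dichotomy is visible in the primal iterates. By (7), $\|X^k-\overline X\|\le C\operatorname{dist}(w^k,\mathcal M)$. In the fast case, $X^k$ therefore converges R-linearly if $c_k\ge c_{\min}$. In the slow case with bounded penalties, $\|X^k-\overline X\|$ is not $o(k^{-3/2})$. Otherwise the update of $y^k$ and (7) would make $w^k$ converge to a multiplier at the rate $o(k^{-1/2})$.

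(ii) We used only that $\mathcal Q$ is self-adjoint and positive definite. Theorem 3.3 thus holds for all strongly convex quadratic objectives.

## 4 Equations That Prescribe the Diagonal

We now assume that all constraints are equations and that $\mathcal L$ contains the diagonal matrices. By Lemma 2.1 and Theorem 3.3, the system $\mathcal A(X)=b$ is fast for every strictly feasible $b$ if and only if

$$
\text{for every subspace }R,\ \ \mathcal L_R\text{ is round or contains a nonzero positive semidefinite matrix.}\tag{16}
$$

If (16) fails, some strictly feasible $b$ gives a slow system. We determine the spaces that satisfy (16).

### 4.1 Statement of the Classification

By a *variety* we mean an algebraic cone $V\subseteq\mathbb C^n$, regarded also as a projective set. It is *totally real* if its real points are Zariski dense. In that case we put

$$
\mathcal L(V):=\operatorname{span}\{xx^T\mid x\in V\cap\mathbb R^n\}.
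$$

Equations with $\mathcal L=\mathcal L(V)$ prescribe the variance $x^TXx$ of every real portfolio $x\in V$. A subscript $\mathbb C$ denotes complexification.

An irreducible variety has *minimal degree* if its degree exceeds its codimension in its span by one. Such varieties of degree one, two and three are the linear spaces, the quadrics, and the cubic scrolls, cones included [8]. A sequence $V_1,\dots,V_m$ is *linearly joined* if

$$
V_j\cap(V_1\cup\dots\cup V_{j-1})=\operatorname{span}V_j\cap\operatorname{span}(V_1\cup\dots\cup V_{j-1}),\qquad j=2,\dots,m.\tag{17}
$$

The following statement combines [3, Thms. 2.6 and 3.1] with the classification of 2-regular varieties in [7].

**Proposition 4.1** *For a totally real variety $V$ that spans $\mathbb C^n$, the following are equivalent.*

*(a) Every positive semidefinite matrix in $\mathcal L(V)$ is a sum of matrices $xx^T$ with $x\in V\cap\mathbb R^n$.*

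*(b) The irreducible components of $V$ have minimal degree and, in some order, are linearly joined.*

*In this case $V=\{p\mid pp^T\in\mathcal L(V)_{\mathbb C}\}$, and the complex range of every nonzero $Y\in\mathcal L(V)$ contains a nonzero point of $V$.*

**Theorem 4.2** *Suppose that $\mathcal L=\operatorname{range}\mathcal A^*$ contains the diagonal matrices. Then $\mathcal A(X)=b$ is fast for every strictly feasible $b$ if and only if*

$$
\mathcal L=\mathcal L(V_1\cup\dots\cup V_m)
$$

*for a linearly joined sequence of totally real varieties in which $V_2,\dots,V_m$ are linear spaces and $V_1$ is a variety of minimal degree whose degree is at most three. Otherwise the system is slow for some strictly feasible $b$.*

**Example 4.3** Prescribe the diagonal and all differences between off-diagonal entries, with $n\ge3$. Then $\mathcal L=\mathcal L(V)$ for the quadric $\sum_{i<j}x_ix_j=0$. In particular, the constraints that define equicorrelation matrices are fast, although they are degenerate at the matrix of all ones.

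**Example 4.4** Partition $X\in\mathcal S^{2d}$ into $d\times d$ blocks. Prescribe both diagonal blocks and the symmetric part of the off-diagonal block. Then $\mathcal L=\mathcal L(V)$, where $V$ consists of the pairs of linearly dependent vectors in $\mathbb C^d$. This is the Segre variety $\mathbb P^1\times\mathbb P^{d-1}$, a variety of minimal degree whose degree is $d$. The constraints are therefore fast for all strictly feasible data if and only if $d\le3$.

### 4.2 Generation by Matrices of Rank One

The main step is to show that (16) forces property (a) of Proposition 4.1.

Let $\nu(Y)$ be the number of negative eigenvalues of a Hermitian matrix $Y$. For $\nu(Y)=1$ and $q\in\mathbb C^n$, the rank-one update formula shows that

$$
\nu(Y-sqq^*)\le1\ \text{ for all }s\ge0\quad\Longleftrightarrow\quad q\in\operatorname{range}Y\ \text{ and }\ q^*Y^\dagger q\le0 .\tag{18}
$$

Fix $N\ge n$. For $p=a+ia'$ with $a,a'$ real, write $\hat p:=\sqrt N\,a+ia'$. We say that $\mathcal L$ has *property* (P) if, for each $Y\in\mathcal L$ with $\nu(Y)=1$, there is $p\ne0$ such that

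$$
pp^T\in\mathcal L_{\mathbb C},\qquad \nu(Y-s\hat p\hat p^*)\le1\quad\text{for all }s\ge0 .\tag{19}
$$

By (18), such a $p$ lies in the complex range of $Y$. Property (P) is invariant under real congruence.

**Lemma 4.5** *Condition (16) implies* (P).

**Proof.** We use induction on the rank of $Y$. Put $R:=\operatorname{range}Y$.

Suppose that $\mathcal L_R$ is round. Then $U=R$ in Definition 2.2. Choose a $B$-orthonormal basis $f_1,\dots,f_\rho$ of $R$ such that $Y=\sum_j\lambda_jf_jf_j^T$ and $\lambda_1\ge\dots\ge\lambda_{\rho-1}>0>\lambda_\rho$. Since $\sum_j\lambda_j=0$, we have $|\lambda_\rho|\le N\lambda_1$. The vector $p:=f_\rho+if_1$ satisfies $p^TBp=0$ and

$$
\hat p^*Y^\dagger\hat p=N/\lambda_\rho+1/\lambda_1\le0 .
$$

Hence (19) holds.

Otherwise $\mathcal L_R$ contains some $P\succeq0$ with $P\ne0$. If $Y^\dagger$ is negative semidefinite on the range of $P$, this range is a line, because $\nu(Y)=1$. A real vector $p$ that spans it satisfies (19).

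If not, there is a least $t>0$ for which $Y_1:=Y-tP$ is singular on $R$. Continuity gives $\nu(Y_1)\le1$, and $Y_1\preceq Y$ gives $\nu(Y_1)\ge1$. By induction, some $p$ satisfies (19) for $Y_1$. It also does so for $Y\succeq Y_1$. $\square$

**Proposition 4.6** *Suppose that a subspace $\mathcal L\subseteq\mathcal S^n$ has property* (P)*, and that the vectors $u\in\mathbb R^n$ with $uu^T\in\mathcal L$ span $\mathbb R^n$. Then every extreme ray of $\mathcal L\cap\mathcal S^n_+$ has rank one.*

**Proof.** We use induction on $n$, with $N$ fixed. The case $n=1$ is trivial. Suppose that $P$ spans an extreme ray and that its range $W$ has dimension at least two. Then $\mathcal L_W=\mathbb RP$. We shall prove that

$$
u\odot x\in\mathcal L\qquad\text{whenever }uu^T\in\mathcal L,\ x\in W.\tag{20}
$$

Since these vectors $u$ span $\mathbb R^n$, (20) gives $\mathcal S(W)\subseteq\mathcal L$, which is a contradiction.

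Fix $u\ne0$ with $uu^T\in\mathcal L$. Then $u\notin W$. After a congruence, $u$ is the last coordinate vector and $W\subseteq\mathbb R^{n-1}\times\{0\}$. Let $\mathcal L'\subseteq\mathcal S^{n-1}$ consist of the leading principal submatrices of the elements of $\mathcal L$. This space inherits the spanning hypothesis, so it contains some $E\succ0$.

*Step 1: the space $\mathcal L'$ has property* (P). Let $A\in\mathcal L'$ be nonsingular with $\nu(A)=1$. By adding a multiple of $uu^T$ to any extension of $A$, we obtain an extension $Y\in\mathcal L$ with zero Schur complement. Then $\nu(Y)=1$ and $u\notin\operatorname{range}Y$. Property (P) therefore gives $p=(z,\lambda)\in\mathbb C^{n-1}\times\mathbb C$ such that

$$
\|z\|=1,\qquad pp^T\in\mathcal L_{\mathbb C},\qquad \nu(A-s\hat z\hat z^*)\le1\quad\text{for all }s\ge0 .\tag{21}
$$

For singular $A$, apply this to $A+\eta E$ and take a limit point of $z$ as $\eta\downarrow0$. Thus $\mathcal L'$ has property (P).

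By induction, $P$ is a sum of nonzero matrices $xx^T\in\mathcal L'$. These vectors $x$ span $W$, so it suffices to prove (20) for each of them.

*Step 2: lifting $xx^T$.* Apply (21) to $A=\eta E-xx^T$, and let $\eta\downarrow0$ along a sequence for which $z$ converges to some $z_0$. Then $\nu(-xx^T-\hat z_0\hat z_0^*)\le1$, so $z_0$ is a nonzero complex multiple of $x$. The matrices

$$
\frac{pp^T-\lambda^2uu^T}{1+|\lambda|}=\frac{zz^T+\lambda\,u\odot z}{1+|\lambda|}\in\mathcal L_{\mathbb C}
$$

have a nonzero limit point of the form $\alpha xx^T+\beta\,u\odot x$. Passing to its real or imaginary part, we may take $\alpha$ and $\beta$ real. Since $xx^T\notin\mathcal L$, we have $\beta\ne0$. Hence

$$
u\odot x+\kappa xx^T\in\mathcal L\qquad\text{for some }\kappa\in\mathbb R .
$$

*Step 3: $\kappa=0$.* Suppose that $\kappa\ne0$. There are infinitely many $t$ with $1+t\kappa\,x^TP^\dagger x<0$. For these $t$, the matrix $P+t\kappa xx^T$ is nonsingular on $W$ and has one negative eigenvalue. Choose $s_t$ so that

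$$
Y_t:=P+t(u\odot x+\kappa xx^T)+s_tuu^T\in\mathcal L
$$

has zero Schur complement with respect to its $W\times W$ block. Then $\nu(Y_t)=1$ and

$$
\operatorname{range}Y_t=\{z+\sigma_t(x^TP^\dagger z)u\mid z\in W\},\qquad \sigma_t:=\frac{t}{1+t\kappa\,x^TP^\dagger x}.
$$

By (P), the complex range of $Y_t$ contains some $p_t\ne0$ with $p_tp_t^T\in\mathcal L_{\mathbb C}$. No such vector lies in $W_{\mathbb C}$, because $(\mathcal L_W)_{\mathbb C}=\mathbb CP$. The line through $p_t$ therefore determines $\sigma_t$, and hence $t$.

Thus the projective variety $\{p\in W_{\mathbb C}\oplus\mathbb Cu\mid pp^T\in\mathcal L_{\mathbb C}\}$ is infinite and has positive dimension. It must then meet the hyperplane $W_{\mathbb C}$, which we have just excluded. This proves (20). $\square$

### 4.3 Proof of Theorem 4.2

*Necessity.* Assume (16), and let $V$ be the Zariski closure of $\{x\in\mathbb R^n\mid xx^T\in\mathcal L\}$. Since $I\in\mathcal L$, the cone $\mathcal L\cap\mathcal S^n_+$ spans $\mathcal L$. By Lemma 4.5 and Proposition 4.6, $\mathcal L=\mathcal L(V)$ and property (a) of Proposition 4.1 holds. The components $V_1,\dots,V_m$ of $V$ are therefore totally real, of minimal degree, and linearly joined. Repeated use of (17) gives

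$$
V\cap\operatorname{span}(V_1\cup\dots\cup V_j)=V_1\cup\dots\cup V_j,\qquad V\cap\operatorname{span}V_j=V_j .\tag{22}
$$

We use two standard facts about a nonlinear component $V_j$ of degree $d$. First, any $k\le d$ general points of $V_j$ are independent, and their span meets $V_j$ only in these points. Indeed, a general linear section of complementary dimension consists of $d$ independent points [8], and a dimension count shows that a general $d$-tuple arises in this way. Second, the conjugate pairs $(p,\bar p)$ are Zariski dense in $V_j\times V_j$.

Suppose that some component has degree at least four, or that two components are nonlinear. We claim that there is a real four-dimensional space $R$ such that, projectively, $R_{\mathbb C}\cap V$ consists of four independent points $p,\bar p,q,\bar q$.

For a component of degree at least four, the claim follows from the two facts and (22).

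Now let $V_i$ and $V_j$ be nonlinear, with $i<j$. Choose general points $p\in V_i$ and $q\in V_j$, neither of which lies on another component. The lines $\ell:=\operatorname{span}(p,\bar p)$ and $\ell':=\operatorname{span}(q,\bar q)$ each meet $V$ in just two points. Let $\Lambda_j$ be the linear space in (17). It lies in $V$ and contains none of the four points, so it meets neither line.

Suppose that $a+a'\in V$ with $a\in\ell$ and $a'\in\ell'$. By (22), this vector lies in $V_j$ or in an earlier component. In the first case $a\in\Lambda_j$, so $a=0$. In the second case $a'\in\Lambda_j$, so $a'=0$. This proves the claim, with $R_{\mathbb C}=\ell\oplus\ell'$.

The space $R$ contains no nonzero real point of $V$. By property (a), $\mathcal L_R$ contains no nonzero positive semidefinite matrix, so it is round by (16). It contains the real and imaginary parts of $pp^T$ and $qq^T$, and hence $U=R$ in Definition 2.2. Every $z\in R_{\mathbb C}$ with $z^TBz=0$ then has $zz^T\in\mathcal L_{\mathbb C}$ and lies in $V$. This contradicts the finiteness of $R_{\mathbb C}\cap V$.

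So at most one component is nonlinear, and its degree is at most three. It remains to put this component first. Each $\Lambda_j$ is irreducible and therefore lies in one earlier component. Joining $V_j$ to that component gives a tree, and

$$
n=\sum_j\dim\operatorname{span}V_j-\sum_{j\ge2}\dim\Lambda_j .
$$

List the nodes from any chosen root, with parents before children. The span of each new node meets the span of the preceding nodes in a space that contains the $\Lambda_j$ of the edge to its parent. The displayed identity forces equality each time. The new sequence is thus linearly joined.

*Sufficiency.* Let $V=V_1\cup\dots\cup V_m$ be as in the theorem, and let $U_j$ be the real span of $V_j\cap\mathbb R^n$. Suppose that $\mathcal L_R$ contains no nonzero positive semidefinite matrix. Then $R\cap V=\{0\}$.

If $m\ge2$, write $Y\in\mathcal L_R$ as $Y'+Y_m$, with $Y'\in\mathcal L(V_1\cup\dots\cup V_{m-1})$ and $Y_m\in\mathcal S(U_m)$. For $u\perp U_1+\dots+U_{m-1}$ we have

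$$
Y_mu=Yu\in R\cap U_m=\{0\}.
$$

By (17), the range of $Y_m$ lies in $V_1\cup\dots\cup V_{m-1}$. Hence $Y\in\mathcal L(V_1\cup\dots\cup V_{m-1})$. Repeating the argument, we obtain

$$
\mathcal L_R=\mathcal L(V_1)\cap\mathcal S(R_1),\qquad R_1:=R\cap U_1 .
$$

If $V_1$ is linear, then $R_1=\{0\}$. If $V_1$ is a quadric, its defining form has no nonzero real root in $R_1$. The form is then definite on $R_1$, and $\mathcal L_R$ is round.

Finally, let $V_1$ have degree three and codimension two in its span. A general real projective plane in this span meets $V_1$ in three points, at least one of which is real. By compactness, every such plane contains a real point of $V_1$. Hence $\dim R_1\le2$.

If $\mathcal L_R\ne\{0\}$, Proposition 4.1 gives a nonzero point $a+ia'\in V$ with $a,a'\in R_1$. These two vectors are independent, since $R\cap V=\{0\}$. So $\mathcal L_R$ contains the round space spanned by $aa^T-a'a'^T$ and $a\odot a'$. It is a proper subspace of the three-dimensional space $\mathcal S(R_1)$, and therefore equals this round space. Thus (16) holds. $\square$

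## 5 Fixed and Bounded Correlations

We turn to the extension proposed in [14, Sec. 5]. The constraints are

$$
\begin{array}{ll}
X_{ii}=1, & i=1,\dots,n,\\
X_{ij}=f_{ij}, & ij\in\mathcal F,\\
X_{ij}\ge l_{ij}, & ij\in\mathcal B_l,\\
X_{ij}\le u_{ij}, & ij\in\mathcal B_u,
\end{array}\tag{23}
$$

where $\mathcal F$ and $\mathcal B:=\mathcal B_l\cup\mathcal B_u$ are disjoint sets of pairs $i<j$. Let $\Gamma$ be the graph with edge set $\mathcal F\cup\mathcal B$.

**Theorem 5.1** *If every cycle of $\Gamma$ of length at least four has a chord in $\mathcal F$, then (23) is fast whenever it is strictly feasible. Otherwise there are data $f_{ij},l_{ij},u_{ij}\in(-1,1)$ for which (23) is strictly feasible and slow. The target $G$ in (3) can then be chosen with unit diagonal and off-diagonal entries in $(-1,1)$.*

**Proof.** *The fast case.* Fix a multiplier $(\bar y,\overline Z)$. Call $Y\in\mathcal S^n$ a *stress* if it is supported on $\Gamma$ and the diagonal, and $Y\overline X=0$. Then

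$$
\mathcal Z=\overline Z+\{Y\text{ a stress}\mid Y_{ij}\in I_{ij}\text{ for }ij\in\mathcal B\},\tag{24}
$$

where the closed intervals $I_{ij}\ni0$ express the sign and complementarity conditions on $y$. We show that (24) has the form in Proposition 2.4(ii).

Call a clique *fixed* if all its edges lie in $\mathcal F$. By strict feasibility, $\overline X$ is positive definite on every fixed clique.

The graph $\Gamma$ is chordal. If an edge $ij$ lies in two maximal cliques, these cliques contain nonadjacent vertices $a$ and $a'$. The cycle $a,i,a',j$ then shows that $ij\in\mathcal F$. Thus each edge of $\mathcal B$ lies in only one maximal clique, and intersections of distinct maximal cliques are fixed.

For a maximal clique $K$, let $N_K$ be the space of null vectors of $\overline X$ supported on $K$. We claim that the stresses are exactly the sums

$$
Y=\sum_KY_K,\qquad Y_K\in\mathcal S(N_K).\tag{25}
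$$

Each such sum is a stress. For the converse, order the maximal cliques so that each meets the union of its predecessors within one of them [2]. Let $K$ be the last clique, and let $T$ be the set of its vertices that lie in no earlier one.

The columns of a stress $Y$ indexed by $T$ belong to $N_K$. Since $K\setminus T$ is fixed, the restriction $x\mapsto x_T$ is injective on $N_K$. Choose a linear map $\Lambda:\mathbb R^T\to N_K$ with $\Lambda x_T=x$ for all $x\in N_K$. Then $Y_K:=\Lambda Y_{TT}\Lambda^T\in\mathcal S(N_K)$ has the same rows as $Y$ on $T$. The difference $Y-Y_K$ is a stress supported on the earlier cliques, and (25) follows by induction.

A clique cannot contain disjoint edges $ij,kl\in\mathcal B$, because the cycle $i,k,j,l$ would have no fixed chord. So the edges of $\mathcal B$ in $K$ share a vertex or form a triangle. If they share a vertex, or there are none, then deleting one vertex leaves a fixed clique, and $\dim N_K\le1$.

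Suppose that they form a triangle $ijk$ and that $\dim N_K\ge2$. Deleting any two of $i,j,k$ leaves a fixed clique. Hence $\dim N_K=2$, and no nonzero vector of $N_K$ vanishes at two of these indices. Choose nonzero vectors $x^{(i)},x^{(j)},x^{(k)}\in N_K$ that vanish at $i,j,k$, respectively. Each of the three matrices $xx^T$ is nonzero on exactly one edge of the triangle, and these edges are distinct. The three matrices therefore form a basis of $\mathcal S(N_K)$.

In all cases, the stresses are the sums $\sum_jt_jx_jx_j^T$ for fixed vectors $x_j$, and each condition in (24) involves at most one coefficient $t_j$. Propositions 2.4(ii) and 3.1 show that the system is fast.

*The slow case.* Let $1,\dots,m$, with $m\ge4$, be a cycle without a chord in $\mathcal F$. Choose distinct angles in $(0,\pi/2)$ such that

$$
\theta_1<\theta_2<\theta_3,\qquad \theta_3>\theta_4>\dots>\theta_m>\theta_1 .
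$$

Let $\overline X$ be the direct sum of the matrix $(\cos(\theta_i-\theta_j))_{i,j\le m}$ and an identity matrix. Consider first the equations that fix the diagonal, the entries in $\mathcal F$ and the entries on the cycle at their values in $\overline X$.

Any $Y\in D(\overline X)$ vanishes outside the first $m$ rows and columns. It is thus supported on the cycle and the diagonal. Put $\delta_i:=\theta_{i+1}-\theta_i$, with indices modulo $m$. The equation $Y\overline X=0$ is equivalent to

$$
Y_{i,i+1}=\frac t{\sin\delta_i},\qquad Y_{ii}=-t(\cot\delta_{i-1}+\cot\delta_i),\qquad i=1,\dots,m,
$$

for some $t\in\mathbb R$. For $t\ne0$, the entries $Y_{22}$ and $Y_{44}$ have opposite signs. By Lemma 2.1, the equations are strictly feasible. The space $D(\overline X)$ has dimension one, so it is not round.

Now choose the data of (23). Put $f_{ij}:=\overline X_{ij}$. On each edge of the cycle that lies in $\mathcal B$, make exactly one bound active at $\overline X$. Make all other bounds strictly inactive. A positive definite solution of the equations close to $\overline X$ satisfies (23), so (23) is strictly feasible.

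Write each equation with the sign of the corresponding active inequality, and apply Proposition 3.2. Take $\bar y$ positive on the active bounds, and choose its diagonal components so that $G$ in (11) has unit diagonal. If $\tau$ and the off-diagonal components of $\bar y$ are small, the other entries of $G$ lie in $(-1,1)$.

Start close enough to $\bar w$, with zero multipliers on the inactive bounds. By (9) and (7), the iterates for the equations keep the multipliers of the active bounds positive and satisfy the inactive bounds strictly. They are therefore also the iterates for (23). Every multiplier of (23) vanishes on the inactive bounds and is a multiplier of the equations. Hence (3) holds for (23). $\square$

For fixed entries alone, the condition of Theorem 5.1 says that $\Gamma$ is chordal. For bounds alone, which is problem (35) of [14], it says that every block of $\Gamma$ has at most three vertices.

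## 6 Conclusion

For strictly feasible equations and exactly solved subproblems, the augmented Lagrangian method is either linearly convergent for every target or subject to the lower bound (3) for some target. Roundness of the degeneracy spaces decides which case occurs, and nondegeneracy is its simplest instance. When the diagonal is prescribed and all strictly feasible right-hand sides are allowed, this local condition leaves only trees of linear spaces with at most one quadric or cubic scroll. For fixed and bounded correlations, the answer can be read from the cycles of the pattern.

We have not classified the spaces that satisfy (16) without a prescribed diagonal, nor the fast systems with general linear inequalities. The estimate (3) is a lower bound, and we do not claim that its exponent is the worst possible for a given slow system.

## References

[1] F. Alizadeh, J.-P. A. Haeberly, and M.L. Overton, *Complementarity and nondegeneracy in semidefinite programming*, Math. Programming 77 (1997), pp. 111–128.

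[2] J.R.S. Blair and B. Peyton, *An introduction to chordal graphs and clique trees*, in Graph Theory and Sparse Matrix Computation, Springer, New York, 1993, pp. 1–29.

[3] G. Blekherman, R. Sinn, and M. Velasco, *Do sums of squares dream of free resolutions?*, SIAM J. Appl. Algebra Geom. 1 (2017), pp. 175–199. Numbering follows arXiv:1607.03551.

[4] J.M. Borwein, G. Li, and L. Yao, *Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets*, SIAM J. Optim. 24 (2014), pp. 498–527.

[5] Y. Cui, L. Liang, D.F. Sun, and K.C. Toh, *On degenerate doubly nonnegative projection problems*, arXiv:2009.11272.

[6] Y. Cui, D.F. Sun, and K.C. Toh, *On the R-superlinear convergence of the KKT residuals generated by the augmented Lagrangian method for convex composite conic programming*, Math. Programming 178 (2019), pp. 381–415.

[7] D. Eisenbud, M. Green, K. Hulek, and S. Popescu, *Small schemes and varieties of minimal degree*, Amer. J. Math. 128 (2006), pp. 1363–1389.

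[8] J. Harris, *Algebraic Geometry: A First Course*, Springer, New York, 1992.

[9] N.J. Higham, *Computing the nearest correlation matrix – a problem from finance*, IMA J. Numer. Anal. 22 (2002), pp. 329–343.

[10] A.J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards 49 (1952), pp. 263–265.

[11] F.J. Luque, *Asymptotic convergence analysis of the proximal point algorithm*, SIAM J. Control Optim. 22 (1984), pp. 277–293.

[12] G. Pataki, *Bad semidefinite programs: they all look the same*, SIAM J. Optim. 27 (2017), pp. 146–172.

[13] H.-D. Qi, *Positive semidefinite matrix completions on chordal graphs and constraint nondegeneracy in semidefinite programming*, Linear Algebra Appl. 430 (2009), pp. 1151–1164.

[14] H.-D. Qi and D.F. Sun, *An augmented Lagrangian dual approach for the H-weighted nearest correlation matrix problem*, IMA J. Numer. Anal. 31 (2011), pp. 491–511. Numbering follows the preprint of March 3, 2008.

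[15] R.T. Rockafellar, *Augmented Lagrangians and applications of the proximal point algorithm in convex programming*, Math. Oper. Res. 1 (1976), pp. 97–116.

[16] S. Wang and C. Ding, *Local convergence analysis of augmented Lagrangian method for nonlinear semidefinite programming*, arXiv:2110.10594.
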